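\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bbT}{\mathbb T}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcU}{\mathcal U}
\newcommand{\ett}{\mathbf 1}
\newcommand{\vecb}{\mathbf b}
\newcommand{\eps}{\varepsilon}
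\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bit}{\operatorname{bit}}

\begin{document}

\title{Small Switching Costs for Controlled SDDEs\\ and the Rational Rank of the Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite horizon optimal switching of a stochastic delay differential equation driven by a Brownian motion. The coefficients are bounded and Lipschitz, and may depend jointly on the present mode and on finitely many delayed modes. We show that the value lost to a small cost $c$ per switch is governed by the rank $r$ of the delays over $\Q$. Assume a Diophantine condition, which holds for almost all delays and for all algebraic ones. For $r\geq3$ the loss is at most $c^{\gamma-o(1)}$, where $\gamma$ is $1/r$, $1/(r+2)$ or $1/(2r+1)$ according as the modes enter only the running reward, also the drift, or also the volatility. When the horizon is long enough, each exponent is attained by a single problem. For $r=1$ the sharp exponent is $1/3$ in all three cases. For $r=2$ it is $1/3$ in the first case, while in the other two we only show that it lies between $1/5$ and $1/3$. Without a Diophantine condition the loss can tend to zero arbitrarily slowly.
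\end{abstract}

\section{Introduction}
In an optimal switching problem an operator runs a system in one of finitely many modes and pays for every change of mode. The problem is a standard model for mines and power plants \cite{BS,CL}, and existence of optimal controls is well understood \cite{DHP}. Perninge \cite{Per} extended the existence theory to rewards that depend on the whole history of the control. He applied it to stochastic delay differential equations (SDDEs) in which both the present and the delayed mode may enter every coefficient; see also \cite{JP}. His motivating example consists of two hydropower plants, and the delay is the time that water takes to travel between them. A larger system has several travel times.

The existence theory rests on positive switching costs, which keep the number of switches finite. On the other hand, the revenue functional for the hydropower plants in \cite[Section 5.1]{Per} contains no such cost. This raises the question of how much is lost by introducing a small cost or, equivalently, how many switches a system with memory needs in order to be run almost optimally. We consider the reward
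\begin{equation}\label{ekv:J}
J_c(\xi):=\E\bigg[\int_0^Tf(t,X,\Xi_t)dt+g(X)-cN(\xi)\bigg],\qquad \Xi_t:=(\xi_t,\xi_{t-\delta_1},\ldots,\xi_{t-\delta_k}),
\end{equation}
where $\xi_t$ is the mode at time $t$, $N(\xi)$ is the number of switches and
\begin{equation}\label{ekv:X}
X_t=x_0+\int_0^ta(s,X,\Xi_s)ds+\int_0^t\sigma(s,X,\Xi_s)dW_s.
\end{equation}
With $V_c:=\sup_\xi J_c(\xi)$, we ask for the size of $V_0-V_c$ as $c\to0$.

Without memory the answer is classical. Convergence goes back to Evans and Friedman \cite{EF}, and Barles and Jakobsen \cite{BJ1,BJ2} proved the bound $Cc^{1/3}$ for possibly degenerate diffusions with Lipschitz data. The related error made by piecewise constant controls is estimated in \cite{Kry,JPR}, and time discretizations of problems that depend on the past of the state are analyzed in \cite{FN,Tan,BCLR}. These estimates do not treat pointwise delays in the control. Such delays are already delicate in deterministic problems, since a fast oscillation at time $t$ interacts with the oscillation at time $t-\delta_i$. The limits of such controls are described in \cite{RV,WZ,RWZ}. Those results are qualitative, and we know of no earlier rate for \eqref{ekv:J}.

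Our main result, Theorem~\ref{thm:main}, shows that the rate depends on the arithmetic of the delays. Let $r$ be the dimension of their span over $\Q$. For bounded Lipschitz coefficients, and under a Diophantine condition on the delays, we prove that
\begin{equation*}
V_0-V_c\leq c^{\frac1{2r+1}-o(1)}.
\end{equation*}
For every $r\neq2$ and a sufficiently long horizon, we construct a problem for which equality holds. Thus a single delay leaves the exponent of Barles and Jakobsen unchanged, even when the delayed mode controls the volatility, whereas the delays $1$, $1/\sqrt2$, $1/\sqrt3$ lower it to $1/7$. For $r\geq3$ we also obtain the sharp exponent $1/(r+2)$ when the volatility is uncontrolled, and $1/r$ when the whole state is uncontrolled. We do not determine the exponent for a controlled state when $r=2$. We also leave out the Poisson jumps and the state resets that are allowed in \cite{Per}.

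The exponents can be understood as follows. A time grid that is invariant under all the delays, apart from a fraction $1/L$ of the time, has about $L^{r-1}$ points. A control sampled on this grid reproduces the frequencies of the patterns $\Xi_t$ only on average. To reproduce them within $M^{-1/2}$ we interlace $M$ independent samples, which takes $ML^{r-1}$ switches. With controlled volatility, being in a wrong pattern for a time $1/L$ moves the state by $L^{-1/2}$. The total loss is then $M^{-1/2}+L^{-1/2}+cML^{r-1}$, with minimum of order $c^{1/(2r+1)}$. Two things need proof. First, controls with similar frequencies give very different stochastic integrals against the same Brownian motion, so the noise must be rearranged. Second, one has to show that no controller can do better than independent sampling. We show that three independent delays suffice to make the control store a long string of bits and later evaluate a random quadratic polynomial on it.

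Several of our tools are borrowed. Giving each pattern its own Brownian motion and its own clock is the multiparameter time change of Kurtz \cite{Kur}. The rounding rule for $r=1$ is a nested form of sum-up rounding \cite{SBD}. The almost invariant grids are a quantitative version of Rokhlin towers \cite{OW}. Enforcing a computation through local rules is familiar from tilings \cite{Rob}, and the anti-concentration step is the fourth moment method \cite{Ber}.

Section~\ref{sec:prel} gives the assumptions and the main theorem. Section~\ref{sec:comp} proves a comparison theorem for controls with similar pattern frequencies. We use it in Section~\ref{sec:upper} to obtain the upper bounds. The matching examples are built in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prel}
Fix $T<\infty$. Let $W$ be a $d$-dimensional Brownian motion and let $\bbF=(\mcF_t)$ be its augmented filtration. We use the following notation:
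\begin{itemize}
\item $\mcI$ is a set of $m$ modes, $b_0\in\mcI$ is the initial mode and $\delta_1,\ldots,\delta_k>0$ are the delays. Elements of $\mcA:=\mcI^{k+1}$ are called \emph{patterns}.
\item $\mcU$ is the set of progressively measurable $\mcI$-valued processes $\xi$, with $\xi_t:=b_0$ for $t<0$. The pattern processes of $\xi$ and $\hat\xi$, as in \eqref{ekv:J}, are denoted by $\Xi$ and $\hat\Xi$.
\item $N(\xi)$ is the number of jumps of $\xi$ in $[0,T)$ if the path is a right-continuous step function, and $\infty$ otherwise. We set $0\cdot\infty:=0$.
\item An adapted process is \emph{simple} if it is constant on the intervals $[t_i,t_{i+1})$ of a finite deterministic partition.
\item $\bbT:=\R/\Z$, $\|u\|:=\dist(u,\Z)$, and $|E|$ is the Lebesgue measure of a set $E$. For a path $x$ we write $x^*:=\sup_{t\leq T}|x_t|$.
\item $\theta\in(0,1/2)$ is an arbitrarily small exponent. The constant $C$ may change from line to line. It depends only on $\theta,T,d,m$, the delays and the constant $K$ below.
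\end{itemize}

\subsection{Problem formulation}
\begin{ass}\label{ass:data}
For $\phi\in\{a,\sigma,f\}$, all $s,t\in[0,T]$, $x,y\in C([0,T];\R^d)$ and $v\in\mcA$, we have $|\phi(t,x,v)|\leq K$,
\begin{equation*}
|\phi(t,x,v)-\phi(s,y,v)|\leq K\big(|t-s|^{1/2}+(x_{\cdot\wedge t}-y_{\cdot\wedge s})^*\big)\quad\text{and}\quad |g(x)-g(y)|\leq K(x-y)^*.
\end{equation*}
\end{ass}
This permits degenerate $\sigma$ and arbitrary pointwise or distributed delays in the state. Only the delays in the mode are subject to the next condition.

\begin{ass}\label{ass:dio}
The delays can be numbered so that $\delta_1,\ldots,\delta_r$ is a basis of their rational span, $\delta_1=\max_{i\leq r}\delta_i$, and $\alpha:=(\delta_2,\ldots,\delta_r)/\delta_1$ has the following property. For each $\theta>0$ there is a $\kappa\in(0,1]$ such that
\begin{equation}\label{ekv:dio}
\|n\cdot\alpha\|\geq\kappa\prod_{i}(1+|n_i|)^{-1-\theta}\qquad\text{for all }n\in\Z^{r-1}\setminus\{0\}.
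\end{equation}
\end{ass}
The condition is empty when $r=1$. It holds for almost every $\alpha$ by the Borel--Cantelli lemma. It holds for all algebraic delays by Schmidt's theorem \cite{Sch}, applied to each subfamily of $\alpha$. That theorem states that if $1,\alpha_1,\ldots,\alpha_s$ are real algebraic and linearly independent over $\Q$, then $|n_1\cdots n_s|^{1+\theta}\|\sum_i n_i\alpha_i\|<1$ has only finitely many solutions in nonzero integers.

We distinguish three nested classes of data. In class (R), neither $a$ nor $\sigma$ depends on the pattern. In class (D), $\sigma$ does not depend on the pattern. Class (V) has no restriction. Define $\gamma$ by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|ccc}
 & $r=1$ & $r=2$ & $r\geq3$\\ \hline
(R) & $1/3$ & $1/3$ & $1/r$\\
(D) & $1/3$ & $1/5$ & $1/(r+2)$\\
(V) & $1/3$ & $1/5$ & $1/(2r+1)$
\end{tabular}
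\end{center}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:dio} hold and fix one of the three classes.
\begin{enumerate}[(i)]
\item For all data in the class that satisfy Assumption~\ref{ass:data}, and every $\theta>0$,
\begin{equation*}
0\leq V_0-V_c\leq Cc^{\gamma-\theta},\qquad 0<c\leq1.
\end{equation*}
\item Suppose that $T\geq11\delta_1$, and that either $r\neq2$ or the class is \emph{(R)}. Then there are data in the class, satisfying Assumption~\ref{ass:data}, such that
\begin{equation*}
\lim_{c\to0}\frac{\log(V_0-V_c)}{\log c}=\gamma.
\end{equation*}
They can be chosen with $m\leq16$, $d\leq4$ and no delay in the state.
\end{enumerate}
\end{thm}
When $r=2$, the example from class (R) shows that the best exponent in (D) and (V) lies in $[1/5,1/3]$.

\begin{rem}
The theorem also counts switches. By (i), a control with $J_0(\xi)\geq V_0-\eps$ can be found with $\E N(\xi)\leq\eps^{1-1/\gamma-o(1)}$. Any such control satisfies $V_0-V_c\leq\eps+c\,\E N(\xi)$ for all $c$, so in the examples of (ii) it has $\E N(\xi)\geq\eps^{1-1/\gamma+o(1)}$. In class (V) with $r\ne2$ the worst case is therefore $\eps^{-2r+o(1)}$ switches.
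\end{rem}

\subsection{Three auxiliary lemmas}
By rescaling time we assume from now on that $\delta_1=1$, so that $\alpha=(\delta_2,\ldots,\delta_r)\in(0,1)^{r-1}$.

\begin{lem}\label{lem:stab}
Let $W$ be a Brownian motion in any filtration. Suppose that $X$ solves \eqref{ekv:X} and that a continuous adapted process $\tilde X$ solves the same equation with an extra term $E_t$ on the right hand side. Then $\E[((X-\tilde X)^*)^2]\leq C\E[(E^*)^2]$. Moreover, $V_0$ is the supremum of $J_0$ over simple controls.
\end{lem}
\noindent\emph{Proof.} The estimate follows from the inequalities of Doob and Gr\"onwall. For the second claim, identify the modes with unit vectors, approximate $\xi$ in $L^2(dt\otimes d\Prob)$ by simple processes and round to the nearest mode. The pattern processes then converge in measure. Since the coefficients are bounded, the estimate shows that the rewards converge.\qed

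\begin{lem}\label{lem:young}
Let $0<\eta\leq1$ and let $\rho\geq0$ and $e\in[0,1]$ be measurable functions with $|\int_0^t(\rho-e)ds|\leq\eta$ on $[0,T]$. If $|\phi_t|\leq\Lambda$ and $|\phi_t-\phi_s|\leq\Lambda|t-s|^{1/2-\theta}$, then $|\int_0^t\phi(\rho-e)ds|\leq C\Lambda\eta^{1/2-\theta}$ on $[0,T]$.
\end{lem}
\noindent\emph{Proof.} Freeze $\phi$ on consecutive intervals of length $\eta$. This changes the integral by at most $\Lambda\eta^{1/2-\theta}(2T+1)$. Summation by parts bounds the frozen integral by $\eta(\Lambda+T\eta^{-1}\Lambda\eta^{1/2-\theta})$.\qed

\begin{lem}\label{lem:dense}
Let Assumption~\ref{ass:dio} hold and fix $s\geq1$ of the coordinates of $\alpha$. For every $u\in\R$ and $e\in(0,1]$ there is an $n\in\Z^{r-1}$, supported on these coordinates, with $\|n\cdot\alpha-u\|\leq e$ and $|n|_1\leq Ce^{-1/s-\theta}$.
\end{lem}
\noindent\emph{Proof.} We use the following transference theorem \cite[Chapter V, Theorem VI]{Cas}. Suppose that a linear form $l$ in $s$ variables satisfies $\|l(n)\|\geq\varrho$ for all integer $n$ with $0<|n|_\infty<Y$, and let $H:=\lfloor Y^{-s}\varrho^{-1}\rfloor$. Then for each $u$ there is an integer $n$ with $\|l(n)-u\|\leq(H+1)\varrho/2$ and $|n|_\infty\leq(H+1)Y/2$. By \eqref{ekv:dio} we may take $Y=e^{-1/s}$ and $\varrho=\kappa(2Y)^{-s(1+\theta)}$. Then $(H+1)\varrho/2\leq e$ and $H\leq Ce^{-\theta}$.\qed

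\section{A comparison theorem}\label{sec:comp}
The next theorem compares two controls through intermediate rates $\rho^v$. These rates have to be close to the first control after integration in time, and close to the second in the Hellinger sense. No condition on the delays is needed.

\begin{thm}\label{thm:comp}
Let Assumption~\ref{ass:data} hold. Let $\xi$ and $\hat\xi$ be simple controls, with $\hat\xi$ constant on the intervals of a deterministic partition $\pi$. Let $(\rho^v)_{v\in\mcA}$ be bounded nonnegative simple processes such that, for some $\eta\in(0,1]$,
\begin{equation}\label{ekv:clock}
\Big|\int_0^t\big(\rho^v_s-\ett_{[\Xi_s=v]}\big)ds\Big|\leq\eta\qquad\text{for all }t\leq T\text{ and }v\in\mcA,\quad\Prob\text{-a.s.}
\end{equation}
Put
\begin{equation*}
D:=\sum_{v\in\mcA}\E\int_0^T\big(\sqrt{\rho^v_t}-\ett_{[\hat\Xi_t=v]}\big)^2dt.
\end{equation*}
Then there is a $\xi'\in\mcU$, constant on the intervals of $\pi$, with $J_0(\xi')\geq J_0(\xi)-C(\eta^{1/2-\theta}+\sqrt D)$.
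\end{thm}

\noindent\emph{Proof.} By adding the accumulated running reward to the state we may assume that $f=0$. Choose a partition $(t_i)$ such that $\Xi$, $\hat\Xi$ and all $\rho^v$ are constant on each $[t_i,t_{i+1})$, with values that are Borel functions of $W_{\cdot\wedge t_i}$. In Step 1 we construct two Brownian motions from the same noise. In Steps 2 and 3 we show that the two controls, each driven by its own Brownian motion, give nearly the same state. Step 4 returns to the original filtration.

\medskip
\noindent{\bf Step 1} On a new probability space, let $B^\circ$ and $B^v$, $v\in\mcA$, be independent $d$-dimensional Brownian motions. Define recursively over the intervals $[t_i,t_{i+1}]$
\begin{equation*}
A^v_t:=\int_0^t\ett_{[\Xi_s=v]}ds,\qquad W_t:=\sum_vB^v(A^v_t),\qquad R^v_t:=\eta+\int_0^t\rho^v_sds,
\end{equation*}
where $\xi,\hat\xi,\rho^v$ are the given functionals, evaluated at this $W$. We use the following fact, which follows from the Markov property by induction. Suppose that independent Brownian motions are read in finitely many rounds, and that the lengths read in each round are determined by the earlier rounds. Then after each round the unread increments form independent Brownian motions, independent of everything read so far.

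Applying the fact to the clocks $A^v$ shows that $W$ is a Brownian motion. We again call its filtration $\bbF$ and let $X$ solve \eqref{ekv:X}. By \eqref{ekv:clock},
\begin{equation}\label{ekv:lead}
A^v_t\leq R^v_t\leq A^v_t+2\eta.
\end{equation}
Let $M^v_t:=B^v(R^v_t)-B^v(\eta)$. Let $\bbG=(\mcG_t)$ be the augmented filtration generated by $B^\circ$ and all $M^v$, with the paths $B^v|_{[0,\eta]}$ included in $\mcG_0$. If $W_{\cdot\wedge t_i}$ is $\mcG_{t_i}$-measurable, then so are all the clocks up to time $t_{i+1}$. For $t\leq t_{i+1}$ we can then recover $B^v$ on $[0,R^v_t]$ from $\mcG_t$, and hence also $W_t$, by \eqref{ekv:lead}. By induction, $\mcF_t\subset\mcG_t$ for all $t$.

The fact therefore applies to the clocks $R^v$ as well. It shows that $B^\circ$ and the $M^v$ are orthogonal $\bbG$-martingales with $d\langle M^v\rangle_t=\rho^v_t\,\mathrm{Id}\,dt$. On $[\hat\Xi_t=v]$ set
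\begin{equation*}
d\hat W_t:=(\rho^v_t)^{-1/2}dM^v_t\quad\text{if }\rho^v_t>0,\qquad d\hat W_t:=dB^\circ_t\quad\text{if }\rho^v_t=0.
\end{equation*}
Then $\hat W$ is a $\bbG$-Brownian motion, and
\begin{equation}\label{ekv:hell}
d\Big\langle M^v-\int_0^\cdot\ett_{[\hat\Xi_s=v]}d\hat W_s\Big\rangle_t=\big(\sqrt{\rho^v_t}-\ett_{[\hat\Xi_t=v]}\big)^2\,\mathrm{Id}\,dt.
\end{equation}

\medskip
\noindent{\bf Step 2} Fix $v$ and let $\phi_t:=\sigma(t,X,v)$, which is adapted to both filtrations. We claim that
\begin{equation}\label{ekv:swap}
\E\sup_{t\leq T}\Big|\int_0^t\phi_s\ett_{[\Xi_s=v]}dW_s-\int_0^t\phi_sdM^v_s\Big|^2\leq C\eta^{1-2\theta}.
\end{equation}
The coefficients are bounded, so Kolmogorov's criterion gives a random $\Lambda\geq K$ with $\E\Lambda^2\leq C$ and $|\phi_t-\phi_s|\leq\Lambda|t-s|^{1/2-\theta}$. The same holds with $a$ in place of $\sigma$. Introduce the inverse clocks
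\begin{equation*}
\tau(u):=|\{t\in[0,T]:A^v_t\leq u\}|,\qquad\hat\tau(u):=|\{t\in[0,T]:R^v_t\leq u\}|.
\end{equation*}
By \eqref{ekv:lead} and Fubini's theorem, $\hat\tau\leq\tau$ and
\begin{equation}\label{ekv:area}
\int_0^\infty(\tau(u)-\hat\tau(u))du=\int_0^T(R^v_t-A^v_t)dt\leq2T\eta.
\end{equation}
Let $\mcH_u$ be the augmented $\sigma$-algebra generated by $B^v_{\cdot\wedge u}$ and the entire paths of $B^{v'}$, $v'\neq v$. Then $B^v$ is an $(\mcH_u)$-Brownian motion. Running the recursion of Step 1 with $B^v_{\cdot\wedge u}$ in place of $B^v$ changes none of $\tau(u)$, $\hat\tau(u)$ and $W_{\cdot\wedge\tau(u)}$. These are thus $\mcH_u$-measurable, and
\begin{equation*}
I(u):=\int_0^u\phi_{\tau(u')}dB^v_{u'},\qquad\hat I(u):=\int_0^u\phi_{\hat\tau(u')}dB^v_{u'}
\end{equation*}
are It\^o integrals in the same filtration. The two integrals in \eqref{ekv:swap} equal $I(A^v_t)$ and $\hat I(R^v_t)-\hat I(\eta)$, respectively. Indeed, when $\phi$ is frozen at the left endpoints of a deterministic partition, these are pathwise identities between finite sums. The frozen processes converge to $\phi$ uniformly and boundedly, so we may pass to the limit on each side in its own filtration.

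Doob's inequality, Jensen's inequality and \eqref{ekv:area} give
\begin{equation*}
\E\sup_{u\leq T+2}|I(u)-\hat I(u)|^2\leq4\E\Big[\Lambda^2\int_0^{T+2}(\tau-\hat\tau)^{1-2\theta}du\Big]\leq C\eta^{1-2\theta}.
\end{equation*}
Both $|\hat I(R^v_t)-\hat I(A^v_t)|$ and $|\hat I(\eta)|$ are bounded by the modulus of continuity of $\hat I$ on $[0,T+2]$ at scale $2\eta$. The integrand of $\hat I$ is bounded, so this modulus has second moment at most $C\eta^{1-2\theta}$. This proves \eqref{ekv:swap}.

\medskip
\noindent{\bf Step 3} By \eqref{ekv:hell}, replacing $dM^v$ with $\ett_{[\hat\Xi=v]}d\hat W$ in \eqref{ekv:swap} adds at most $CD$ to the bound. In the drift, Lemma~\ref{lem:young} allows us to replace $\ett_{[\Xi=v]}$ with $\rho^v$, at an error of at most $C\Lambda\eta^{1/2-\theta}$. We then replace $\rho^v$ with $\ett_{[\hat\Xi=v]}$. Since $\int_0^T\rho^vdt\leq T+1$, the Cauchy--Schwarz inequality gives $\E(\int_0^T|\rho^v-\ett_{[\hat\Xi=v]}|dt)^2\leq CD$. Summing over $v$ we get
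\begin{equation*}
X_t=x_0+\int_0^ta(s,X,\hat\Xi_s)ds+\int_0^t\sigma(s,X,\hat\Xi_s)d\hat W_s+E_t,\qquad\E[(E^*)^2]\leq C(\eta^{1-2\theta}+D).
\end{equation*}
Let $\hat X$ solve this equation with $E=0$. Lemma~\ref{lem:stab}, applied in $\bbG$, yields
\[
\E g(\hat X)\geq J_0(\xi)-C(\eta^{1/2-\theta}+\sqrt D).
\]

\noindent{\bf Step 4} Let $s_0<s_1<\cdots$ be the points of $\pi$. The increments of $\hat W$ after $s_i$ are independent of $\mcG_{s_i}$. Hence the conditional law of $\hat\xi_{s_i}$, given $\hat W$ and $\hat\xi_{s_0},\ldots,\hat\xi_{s_{i-1}}$, depends on $\hat W$ only through $\hat W_{\cdot\wedge s_i}$. We can therefore reproduce the law of $(\hat W,\hat\xi)$, and with it that of $\hat X$, by choosing the modes successively from the past of a Brownian motion and independent uniform variables. By Fubini's theorem, some fixed value of the uniform variables gives a reward of at least $\E g(\hat X)$. This value defines $\xi'$.\qed

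\section{Controls with few switches}\label{sec:upper}
We now prove Theorem~\ref{thm:main}(i). Since $V_0-V_c\leq C$, it is enough to consider small $c$. By Lemma~\ref{lem:stab} we may fix a simple control $\xi$ and bound $J_0(\xi)-V_c$ uniformly in $\xi$. Choose an integer $q_0\geq1$ such that every delay lies in $q_0^{-1}(\Z+\Z\delta_2+\cdots+\Z\delta_r)$.

\subsection{Commensurate delays}\label{sec:r1}
Let $r=1$ and $\omega:=1/q_0$, and let $h$ be small with $\omega/h$ an integer. Extend $\xi$ by $b_0$ to a whole number of periods of length $\omega$. For a word $\vecb\in\mcI^p$ and $s\in[0,\omega]$, let
\begin{equation*}
A^\vecb(s):=\big|\{u\in[0,s]:(\xi_u,\xi_{u+\omega},\ldots,\xi_{u+(p-1)\omega})=\vecb\}\big|.
\end{equation*}
Let $\hat A^\vecb$ be the same quantity for the control $\hat\xi$ that we are constructing, and let $e^\vecb:=\hat A^\vecb-A^\vecb$. Then $e^\emptyset=0$ and $\sum_{i\in\mcI}e^{\vecb i}=e^\vecb$.

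At a time $t=p\omega+s$ with $s\in h\Z\cap[0,\omega)$, let $\vecb:=(\hat\xi_s,\ldots,\hat\xi_{s+(p-1)\omega})$. On $[t,t+h)$ we let $\hat\xi$ be the first mode $i$ that minimizes $e^{\vecb i}(s)$. This choice is $\mcF_t$-measurable.

Let $e_p$ be the maximum of $|e^\vecb(s)|$ over $s$ and $\vecb\in\mcI^p$. The function $e^{\vecb i}$ can increase only on an interval where $\vecb i$ is selected. It starts such an interval at a value of at most $e_p/m$, so $e^{\vecb i}\leq e_p/m+h$ everywhere. The identity $\sum_ie^{\vecb i}=e^\vecb$ then gives $e_{p+1}\leq2e_p+mh$. The number of periods is bounded, so $e_p\leq Ch$ for all $p$.

The pattern at time $p\omega+s$ is a function of the word of length $p+1$ at $s$. Hence \eqref{ekv:clock} holds with $\rho^v:=\ett_{[\hat\Xi=v]}$ and $\eta=Ch$, and $D=0$. Theorem~\ref{thm:comp} gives $J_0(\xi)-V_c\leq C(h^{1/2-\theta}+c/h)$. Taking $h$ of order $c^{2/3}$ proves the case $r=1$.

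\subsection{Incommensurate delays}
Let $r\geq2$. For a large integer $L$ define the grid
\begin{equation*}
\Pi_L:=q_0^{-1}\{j+n\cdot\alpha:\ j\in\Z,\ n\in\Z^{r-1},\ |n|_\infty\leq L\}.
\end{equation*}
It contains $0$ and has at most $CL^{r-1}$ points in $[-1,T+1]$. By Lemma~\ref{lem:dense} its gaps are at most $h:=CL^{-(r-1)+\theta}\leq1/2$. Let $[t^-,t^+)$ be the cell of $\Pi_L$ that contains $t$. We call $t$ \emph{regular} if $(t-\delta_i)^\pm=t^\pm-\delta_i$ for $i=1,\ldots,k$.

An irregular $t$ lies within $h$ of the symmetric difference of $\Pi_L$ and $\Pi_L+\delta_i$ for some $i$. This difference involves only $O(L^{r-2})$ vectors $n$, so it has at most $CL^{r-2}$ points in $[-1,T+1]$. Therefore
\begin{equation}\label{ekv:irreg}
|\{t\in[0,T]:t\text{ is irregular}\}|\leq CL^{-1+\theta}.
\end{equation}
Divide each cell into $M$ equal subcells, and let $j(t)\in\{1,\ldots,M\}$ be the position of the subcell containing $t$. Let $U_1,\ldots,U_M$ be independent uniform variables on $(0,1)$, independent of $W$. The same variables are used in every cell. Set
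\begin{equation*}
s_j(t):=t^-+U_j(t^+-t^-)-h,\qquad\hat\xi_t:=\xi_{s_{j(t)}(t)},\qquad\tilde\Xi_t:=\Xi_{s_{j(t)}(t)}.
\end{equation*}
Since $s_j(t)\leq t^-$, for each fixed $U$ the process $\hat\xi$ is a simple control, equal to $b_0$ at negative times. It is constant on each of the at most $CML^{r-1}$ subcells. If $t$ is regular, then $j(t-\delta_i)=j(t)$ and $s_j(t-\delta_i)=s_j(t)-\delta_i$. Thus
\begin{equation}\label{ekv:reg}
\hat\Xi_t=\tilde\Xi_t\qquad\text{for regular }t.
\end{equation}
On each cell that meets $[0,T]$, define the true and the empirical frequencies
\begin{equation*}
p^v_t:=\frac1{t^+-t^-}\int_{t^--h}^{t^+-h}\ett_{[\Xi_s=v]}ds,\qquad\hat p^v_t:=\frac1M\sum_{j=1}^M\ett_{[\Xi_{s_j(t)}=v]}.
\end{equation*}
Put $\rho^v_t:=(p^v_t/\hat p^v_t)\ett_{[\tilde\Xi_t=v]}$ if $\hat p^v_t>0$, and $\rho^v_t:=p^v_t$ otherwise. For fixed $U$ these processes are simple and bounded by $M$. The processes $\rho^v$, $p^v$ and $\ett_{[\Xi_{\cdot-h}=v]}$ have the same integral over each cell. Hence both $\rho^v$ and $p^v$ satisfy \eqref{ekv:clock} with $\eta=2h$.

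The averages over a cell of $(\sqrt{\rho^v}-\ett_{[\tilde\Xi=v]})^2$ and $|\rho^v-\ett_{[\tilde\Xi=v]}|$ are $(\sqrt{p^v}-\sqrt{\hat p^v})^2$ and $|p^v-\hat p^v|$, respectively. Given $W$, the variable $M\hat p^v_t$ is binomial with parameters $M$ and $p^v_t$. As $(\sqrt p-\sqrt{\hat p})^2\leq(p-\hat p)^2/p$ for $p>0$, we obtain
\begin{equation}\label{ekv:binom}
\E\big(\sqrt{p^v_t}-\sqrt{\hat p^v_t}\big)^2\leq1/M,\qquad\E(p^v_t-\hat p^v_t)^2\leq1/M.
\end{equation}

\noindent\emph{Class \emph{(V)}.} By \eqref{ekv:irreg}--\eqref{ekv:binom}, some value of $U$ gives $D\leq C(M^{-1}+L^{-1+\theta})$. Theorem~\ref{thm:comp} yields
\begin{equation*}
J_0(\xi)-V_c\leq C\big(h^{1/2-\theta}+M^{-1/2}+L^{-(1-\theta)/2}+cML^{r-1}\big).
\end{equation*}
Take $M=L=\lceil c^{-2/(2r+1)}\rceil$. Since $\theta$ is arbitrary, this gives the exponent $1/(2r+1)$. It also covers class (D) when $r=2$.

\medskip
\noindent\emph{Class \emph{(D)}, $r\geq3$.} Absorb $f$ in the drift and drive both controls by the same $W$. Then $X$ solves the equation for $\hat\xi$ up to the error
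\[
E_t=\sum_v\int_0^ta(s,X,v)\big(\ett_{[\Xi_s=v]}-\ett_{[\hat\Xi_s=v]}\big)ds.
\]
We pass from $\ett_{[\Xi=v]}$ to $\rho^v$ by Lemma~\ref{lem:young}, from $\rho^v$ to $\ett_{[\tilde\Xi=v]}$ by \eqref{ekv:binom}, and from there to $\ett_{[\hat\Xi=v]}$ by \eqref{ekv:irreg} and \eqref{ekv:reg}. Applying Lemma~\ref{lem:stab} and averaging over $U$, we find
\begin{equation*}
J_0(\xi)-V_c\leq C\big(h^{1/2-\theta}+M^{-1/2}+L^{-1+\theta}+cML^{r-1}\big).
\end{equation*}
Here $h\leq CL^{-2+\theta}$. The choice $L=\lceil c^{-1/(r+2)}\rceil$ and $M=L^2$ gives the exponent $1/(r+2)$.

\medskip
\noindent\emph{Class \emph{(R)}.} Now $X$ depends on neither the control nor $U$. Take $M=1$. The conditional expectation of $\ett_{[\tilde\Xi_t=v]}$ given $W$ is $p^v_t$. Lemma~\ref{lem:young}, applied to $p^v$ and $f(\cdot,X,v)$, therefore gives together with \eqref{ekv:irreg} and \eqref{ekv:reg}
\begin{equation*}
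J_0(\xi)-V_c\leq C\big(h^{1/2-\theta}+L^{-1+\theta}+cL^{r-1}\big).
\end{equation*}
Take $L=\lceil c^{-2/3}\rceil$ if $r=2$ and $L=\lceil c^{-1/r}\rceil$ if $r\geq3$. This completes the proof of Theorem~\ref{thm:main}(i).\qed

\begin{rem}
The rank matters only when modes at different times interact. Suppose that, in class (D), $a$ and $f$ are sums of terms that each involve one entry of the pattern, as in the reservoir equations of \cite{Per}. Round as in Section~\ref{sec:r1} with a single period $\omega=T$, and apply Lemmas~\ref{lem:young} and \ref{lem:stab} term by term. This gives $V_0-V_c\leq Cc^{1/3-\theta}$ for arbitrary delays.
\end{rem}

\section{Sharpness of the exponents}\label{sec:lower}
Let $T\geq11$. In view of part (i), Theorem~\ref{thm:main}(ii) follows once we have data for which, for each $\theta>0$, $V_0-V_c\geq c^{\gamma+\theta}$ when $c$ is small. We use the ramps $\chi_p(t):=(t-p+1)^+\wedge1$, which vanish for $t\leq p-1$ and equal $1$ for $t\geq p$.

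\subsection{Combining a sequence of problems}
For $\ell\geq\ell_0$, let $f_\ell,a_\ell,\sigma_\ell$ be real functions of $(t,W^1_t,\xi_t,\xi_{t-\delta_1},\ldots,\xi_{t-\delta_r})$ that vanish for $t\leq2$. Assume that their bounds, and their Lipschitz constants in the first two variables, are at most $\ell^{C_0}$ for a fixed $C_0\geq0$. Let $V^\ell_c$ be the supremum of
\begin{equation}\label{ekv:Jl}
\E\bigg[\int_0^Tf_\ell\,dt-\Big|\int_0^Ta_\ell\,dt\Big|-\Big|\int_0^T\sigma_\ell\,dW^2_t\Big|-cN(\xi)\bigg]
\end{equation}
over controls adapted to $(W^1,W^2)$.

\begin{lem}\label{lem:glue}
There is a single problem satisfying Assumption~\ref{ass:data}, with $d=4$ and no delay in the state, such that
\[
V_0-V_c\geq C^{-1}\ell^{-C_0-4}(V^\ell_0-V^\ell_c)\qquad\text{for all }\ell\geq\ell_0\text{ and }c>0.
\]
It is of class \emph{(D)} if all $\sigma_\ell$ vanish, and of class \emph{(R)} if all $a_\ell$ vanish as well.
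\end{lem}
\noindent\emph{Proof.} Let $Z_t:=\int_0^t(1-s)^+dW^3_s$ and $\psi_\ell(z):=\ell^{-C_0}\dist(z,\R\setminus(\frac1{\ell+1},\frac1\ell))$. In \eqref{ekv:Jl}, replace $f_\ell$ with $\sum_\ell\psi_\ell(Z_t)f_\ell$, and do the same for $a_\ell$ and $\sigma_\ell$. The sums are bounded and Lipschitz, since at most one $\psi_\ell$ is nonzero at each point. The state consists of $Z$, $W^1$ and the two integrals inside the absolute values.

Let $\pi_\ell:=\E\psi_\ell(Z_1)\geq C^{-1}\ell^{-C_0-4}$. The active index $\ell$ is known at time $1$, and modes before that time do not affect the coefficients. Following a nearly optimal control for the active problem thus gives $V_0\geq\sum_\ell\pi_\ell V^\ell_0$. Conditioning on $(W^3,W^4)$ and using $\sum_\ell\psi_\ell\leq1$ gives $V_c\leq\sum_\ell\pi_\ell V^\ell_c$. Subtract, and note that every $V^\ell_0-V^\ell_c$ is nonnegative.\qed

\medskip
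Below, $\ell$ is always of order $\log(1/c)$, so the factor lost in this lemma does not affect the exponent.

\subsection{Examples with an uncontrolled state}
Let $\mcI=\{0,1\}$. We first obtain the exponent $1/3$. Put $\eps:=2^{-\ell}$, $a_\ell=\sigma_\ell=0$ and
\[
f_\ell:=(-1)^{\xi_t}\chi_3(t)\,\eps\sin(W^1_t/\eps).
\]
Following the sign of the sine gives $V^\ell_0\geq\eps\int_3^4\E\sin^2(W^1_t/\eps)dt\geq\eps/3$. On the other hand, apply It\^o's formula to $2\chi_3(t)\eps^3\sin(W^1_t/\eps)$ between consecutive switches. This gives $\E\int_0^Tf_\ell\,dt\leq4\eps^3\E N+6\eps^3$, so $V^\ell_c\leq6\eps^3$ when $c\geq4\eps^3$. Take the smallest $\ell$ with this property. Lemma~\ref{lem:glue} then proves Theorem~\ref{thm:main}(ii) for $r=1$, and for $r=2$ in class (R).

Next let $r\geq2$, and consider the deterministic problem with $a=\sigma=g=0$ and
\begin{equation}\label{ekv:anti}
f:=-\chi_3(t)\Big(\ett_{[\xi_t\neq\xi_{t-1}]}+\sum_{i=2}^r\ett_{[\xi_t=\xi_{t-\delta_i}]}\Big).
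\end{equation}

\begin{prop}\label{prop:anti}
Consider the problem \eqref{ekv:anti}.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass:dio}, $V_0-V_c\geq C^{-1}c^{1/r+\theta}$ for $0<c\leq1$.
\item Let $\psi>0$ be any function with $\psi(c)\to0$ as $c\to0$. There is an irrational $\delta_2\in(0,1)$ such that, for the delays $1$ and $\delta_2$, $\limsup_{c\to0}(V_0-V_c)/\psi(c)=\infty$.
\end{enumerate}
\end{prop}
\noindent\emph{Proof.} By Kronecker's theorem there are integers $q$ for which $q\delta_2,\ldots,q\delta_r$ are all arbitrarily close to $1/2$ modulo $1$. The controls $\xi_t=\lfloor2qt\rfloor\bmod2$ then show that $V_0=0$.

Take a path with $N<\infty$ switches. Let $F$ be its restriction to $[3,4)$, viewed as a function on $\bbT$, and let $\mcB\subset\bbT$ be the image of the set of times at which $f\leq-1$. If neither $z$ nor $z-\delta_i$ lies in $\mcB$, then $F(z)\neq F(z-\delta_i)$. Hence, when $|n|_1$ is odd, $F(z+n\cdot\alpha)\neq F(z)$ outside a set of measure $(|n|_1+1)|\mcB|$. But $F$ has at most $N+1$ jumps, so $F(z+n\cdot\alpha)=F(z)$ outside a set of measure $(N+1)\|n\cdot\alpha\|$. It follows that $N\|n\cdot\alpha\|+(|n|_1+1)|\mcB|\geq1/2$. The reward of the path is at most $-|\mcB|-cN$, so
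\begin{equation}\label{ekv:odd}
V_0-V_c\geq\frac12\min\Big\{\frac c{\|n\cdot\alpha\|},\frac1{|n|_1+1}\Big\}.
\end{equation}
For (i), Lemma~\ref{lem:dense} gives an $n'$ with $\|n'\cdot\alpha+\delta_2/2\|\leq c^{(r-1)/r}$ and $|n'|_1\leq Cc^{-1/r-\theta}$. Use \eqref{ekv:odd} with $n=2n'+(1,0,\ldots,0)$.

For (ii), choose $e_n\in(0,1/n)$ such that $\psi\leq n^{-2}$ on $(0,e_n)$. The numbers $\delta_2$ with $\|n\delta_2\|<e_n$ for infinitely many odd $n$ form a dense $G_\delta$ set, which contains irrationals. Use \eqref{ekv:odd} with $c=\|n\delta_2\|$.\qed

\medskip
Part (i) proves Theorem~\ref{thm:main}(ii) in class (R) for $r\geq3$.

\subsection{Examples with a controlled state}
Let $r\geq3$ and $\mcI=(\Z/2\Z)^4$. We call the four components $\xi^1,\ldots,\xi^4$ of the mode \emph{tracks}. Penalties will force the first two tracks to store a string $x$ of $\ell$ bits, and the third to record random bits $y_{ij}$ that are revealed later. The fourth will have to compute
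\[
Q_y(x):=\sum_{i,j=1}^\ell y_{ij}x_ix_j\pmod2.
\]
The operator wants the time average of $(-1)^{Q_y(x)}$ to be small. This requires many different strings, and each string requires many switches.

Let $\ell$ be large and put $w:=\ell^{-16}$. For $i,j\in\Z$ let $z_{ij}:=i\delta_2+j\delta_3\in\bbT$. For $1\leq j\leq\ell$, bit $j$ will be stored on tracks $1$ and $2$ near the sets
\begin{equation*}
\Gamma^1_j:=\{z_{ij}:|i|\leq\ell^9\},\qquad\Gamma^2_j:=\{z_{ji}:|i|\leq\ell^9\}.
\end{equation*}
For $1\leq i,j\leq\ell$ we have $z_{ij}\in\Gamma^1_j\cap\Gamma^2_i$, so bits $i$ and $j$ meet at $z_{ij}$. Let $t_{ij}\in[5,6)$ represent this point. By \eqref{ekv:dio}, the following hold for large $\ell$:
\begin{itemize}
\item For each $e\in\{1,2\}$, the points of $\bigcup_j\Gamma^e_j$ are at least $10w$ apart, and the sets $\Gamma^e_j$ are disjoint.
\item The times $t_{ij}$ are at least $\ell^{-3}$ apart.
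\end{itemize}
Let $\varphi(s):=(3-|s|/w)^+\wedge1$ and $\varphi^e_j(t):=\varphi(\dist_\bbT(t,\Gamma^e_j))$, and let $\bit(u):=\lfloor\ell^4u\rfloor\bmod2$. The penalty $P_t$ is the sum of the following terms, over all $e,e'\in\{1,2\}$, $1\leq i,j\leq\ell$, $u\in\{0,\delta_2,\ldots,\delta_r\}$ and $p\in\{1,2,3,4\}$ that appear in them:
\begin{enumerate}[(P1)]
\item $\chi_3(t)\,\ett[\xi^e_t\neq\xi^e_{t-1}]$,
\item $\chi_3(t)\varphi^e_j(t)\varphi^{e'}_j(t-u)\,\ett[\xi^e_t\neq\xi^{e'}_{t-u}]$,
\item $\varphi(t-t_{ij})|\sin(\pi\ell^4W^1_t)|\,\ett[\xi^3_t\neq\bit(W^1_t)]$,
\item $\varphi(t-t_{ij}-p)\,\ett[\xi^3_t\neq\xi^3_{t-1}]$,
\item $\chi_9(t)\,\ett[\xi^4_t\neq\xi^4_{t-1}]$,
\item $\varphi(t-t_{ij}-4)\,\ett\big[\xi^4_t\neq\xi^1_t\xi^2_t\xi^3_t+\ett_{[i>1]}\xi^4_{t-\delta_2}+\ett_{[i=\ell,\,j>1]}\xi^4_{t-\delta_3}\big]$.
\end{enumerate}
The recursion in (P6) sums the products $\xi^1\xi^2\xi^3$ first over $i$ and then over $j$, so that the total appears at $(i,j)=(\ell,\ell)$. With $\lambda(s):=(s\wedge(w-s))^+$, let
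\begin{equation*}
a_\ell:=\lambda(t-t_{\ell\ell}-4)(-1)^{\xi^4_t},\qquad O:=\int_0^Ta_\ell\,dt.
\end{equation*}
For class (D) we take $(f_\ell,\sigma_\ell):=(-P,0)$ and set $\nu:=1$. For class (V) we take $(f_\ell,\sigma_\ell):=(0,P)$ and set $\nu:=2$. In both cases $1/\gamma=3+\nu(r-1)$. The term (P3) is Lipschitz in $W^1_t$ because the sine vanishes where $\bit$ jumps. All bounds and Lipschitz constants are polynomial in $\ell$, so Lemma~\ref{lem:glue} applies.

Write $y(s):=(\bit(W^1_{t_{ij}+s}))_{i,j\leq\ell}$. For real weights $p=(p_x)$, indexed by $x\in(\Z/2\Z)^\ell$, let
\[
\Delta(p,y):=\sum_xp_x(-1)^{Q_y(x)},\qquad |p|_2^2:=\sum_xp_x^2.
\]

\begin{lem}\label{lem:rand}
Let $\ell$ be large, $s\in[0,w]$ and let $p$ be $\mcF_4$-measurable. Then
\begin{equation*}
\E\big[|\Delta(p,y(s))|\,\big|\,\mcF_4\big]\leq2|p|_2,\qquad\Prob\big[|\Delta(p,y(s))|\geq|p|_2/2\big]\geq3/32.
\end{equation*}
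Furthermore, let $\Omega_\ell$ be the event that $|\sin(\pi\ell^4W^1_{t_{ij}+s})|\geq\ell^{-3}$ for all $i,j\leq\ell$ and $s\in[0,w]$. Then $\Prob[\Omega_\ell]\to1$ as $\ell\to\infty$, and $y(s)=y(0)$ for all $s\in[0,w]$ on $\Omega_\ell$.
\end{lem}
\noindent\emph{Proof.} Suppose first that $y$ is uniformly distributed. Adding an independent uniform constant to $Q_y$ leaves $|\Delta|$ unchanged and produces a uniformly random polynomial function of degree at most two. Its values at any four distinct points are independent fair bits. To see this, take a point $x$ and three others. Two distinct nonzero vectors over $\Z/2\Z$ are linearly independent, so some affine function equals $1$ at $x$ and $0$ at two of the others. Another affine function equals $1$ at $x$ and $0$ at the third, and the product singles out $x$. Thus $\E\Delta^2=|p|_2^2$ and $\E\Delta^4\leq3|p|_2^4$. The Paley--Zygmund inequality gives $\Prob[|\Delta|\geq|p|_2/2]\geq3/16$.

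Now reveal the bits of $y(s)$ in chronological order, starting from $\mcF_4$. Each is the parity of the integer part of a conditionally Gaussian variable with standard deviation at least $\ell^{5/2}$. The probabilities of the two parities differ by at most the total variation of the Gaussian density, which is less than $\ell^{-5/2}$. The conditional law of $y(s)$ therefore has a density between $(1-\ell^{-5/2})^{\ell^2}\geq1/2$ and $(1+\ell^{-5/2})^{\ell^2}\leq2$ with respect to the uniform law. The two inequalities follow.

Finally, for each $(i,j)$ we have $\Prob[\|\ell^4W^1_{t_{ij}}\|<2\ell^{-3}]\leq C\ell^{-3}$. The probability that $\ell^4W^1$ moves by more than $\ell^{-3}$ during $[t_{ij},t_{ij}+w]$ is at most $4e^{-\ell^2/2}$. A union bound gives $\Prob[\Omega_\ell]\to1$, and the last claim holds by continuity.\qed

\begin{lem}\label{lem:free}
For large $\ell$ we have $V^\ell_0\geq-2^{1-\ell/2}$.
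\end{lem}
\noindent\emph{Proof.} By Dirichlet's theorem there is a sequence of integers $q\to\infty$ with $\|q\delta_i\|\to0$ for $i=2,\ldots,r$. Let $\Phi(t)$ be the string of the first $\ell$ binary digits of the fractional part of $qt$. Then $\Phi$ has period $1$, and $\Phi(t-\delta_i)=\Phi(t)$ outside a subset of $[0,T]$ whose measure tends to zero along the sequence.

For $e=1,2$ let $\xi^e_t:=\Phi_j(t)$ when $t$ is within $3w$ of $\Gamma^e_j$. Let $\xi^3_t:=y_{ij}(s)$ for $t=t_{ij}+p+s$, where $|s|\leq3w$ and $p=0,\ldots,4$. For $t\geq7$ let $\xi^4$ have period $1$ and obey the recursion in (P6). All remaining values are zero. The definition is consistent by the separation properties. It is adapted because every $y_{ij}(s)$ is known before time $7$.

Only (P2) can be nonzero, and only where $\Phi(t-u)\neq\Phi(t)$. Hence $\int_0^T(P_t+P_t^2)dt\to0$ uniformly on $\Omega$. Outside a set of $s\in[0,w]$ of vanishing measure we have $\Phi(z_{ij}+s)=\Phi(s)$ for all $i,j\leq\ell$, and then $\xi^4_{t_{\ell\ell}+4+s}=Q_{y(s)}(\Phi(s))$. Each function $\ett_{[\Phi=x]}$ converges weakly in $L^2[0,w]$ to $2^{-\ell}$. Consequently $O\to\int_0^w\lambda(s)\Delta(\bar p,y(s))ds$, where $\bar p_x\equiv2^{-\ell}$. Since $|\bar p|_2=2^{-\ell/2}$, the claim follows from bounded convergence and Lemma~\ref{lem:rand}.\qed

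\medskip
We turn to an arbitrary control. Let $\mcB\subset\bbT$ be the image of $\{t\in[0,T]:P_t\geq\ell^{-3}\}$. For $e=1,2$ let $F^e$ be the restriction of $\xi^e$ to $[3,4)$, viewed as a function on $\bbT$. The string stored at offset $s\in[0,2w]$ and the weight of a string $x$ are
\begin{equation*}
x(s):=\big(F^1(z_{jj}+s)\big)_{j\leq\ell},\qquad p_x:=\int_0^w\lambda(s)\ett_{[x(s)=x]}ds.
\end{equation*}
The weights are $\mcF_4$-measurable.

\begin{lem}\label{lem:sound}
For large $\ell$ the following hold pathwise.
\begin{enumerate}[(i)]
\item On $\Omega_\ell$ we have $|O-\Delta(p,y(0))|\leq\ell^2|\mcB|$.
\item If $u\in[0,w]$ and $u\equiv n\cdot\alpha$ modulo $1$, then $|\{s\in[0,w]:x(s+u)\neq x(s)\}|\leq2\ell^{10}|n|_1|\mcB|$.
\end{enumerate}
\end{lem}
\noindent\emph{Proof.} By (P1), if $z\notin\mcB$ and $e\in\{1,2\}$, then $\xi^e_t=F^e(z)$ for all $t\in[2,T]$ congruent to $z$. Together with (P2) this gives the following rule:
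\begin{itemize}
\item[($*$)] Let $z,z'\notin\mcB$ with $z-z'\in\{0,\pm\delta_2,\ldots,\pm\delta_r\}$. If $z$ is within $2w$ of $\Gamma^e_j$ and $z'$ is within $2w$ of $\Gamma^{e'}_j$, then $F^e(z)=F^{e'}(z')$.
\end{itemize}

(i) Outside a set of $s\in[0,w]$ of measure at most $\ell^2|\mcB|$, none of the points $z_{ij}+s$ with $1\leq i,j\leq\ell$ lies in $\mcB$. For such $s$, rule ($*$) gives $F^1(z_{ij}+s)=x_j(s)$ and $F^2(z_{ij}+s)=x_i(s)$. On $\Omega_\ell$, (P3) and (P4) give $\xi^3_{t_{ij}+4+s}=y_{ij}(0)$. By (P5), $\xi^4$ takes the same value at all times in $[8,T]$ congruent to $z_{ij}+s$. The recursion in (P6) then yields $\xi^4_{t_{\ell\ell}+4+s}=Q_{y(0)}(x(s))$. Since $2\lambda\leq1$, (i) follows.

(ii) Join $0$ to $n$ by a nearest neighbor path $n^0,\ldots,n^{|n|_1}$ in $\Z^{r-1}$. Apply Lemma~\ref{lem:dense} to the two coordinates $\delta_2,\delta_3$ with $e=w/2$. It gives integers $k_i,k_i'$ of absolute value at most $\ell^9/4$ such that
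\begin{equation*}
u_i:=n^i\cdot\alpha+k_i\delta_2+k_i'\delta_3\in[0,w]\pmod1.
\end{equation*}
At the two ends of the path we take $k_i=k_i'=0$, so that $u_i$ goes from $0$ to $u$.

Fix $j$ and $s\in[0,w]$. We move from $z_{jj}+s+u_i$ to $z_{jj}+s+u_{i+1}$ as follows. First take $|k_{i+1}-k_i|$ steps $\pm\delta_2$ on track $1$. These points are within $2w$ of $\Gamma^1_j$. Next take the step $(n^{i+1}-n^i)\cdot\alpha$ and change to track $2$. We are now at $z_{jj}+s+u_{i+1}-(k'_{i+1}-k'_i)\delta_3$, which is within $2w$ of $\Gamma^2_j$. Take $|k'_{i+1}-k'_i|$ steps $\pm\delta_3$, staying within $2w$ of $\Gamma^2_j$, and return to track $1$ by a step of length zero.

If all visited points avoid $\mcB$, then ($*$) gives $x_j(s+u)=x_j(s)$. Over all $j$ we visit at most $2\ell^{10}|n|_1$ points, and each is $s$ plus a constant. This proves (ii).\qed

\medskip
The sets $\Gamma^e_j$ explain the restriction $r\geq3$. With two directions, about $w^{-1/2}$ steps suffice to return to a window of width $w$, and many such routes fit on the circle. With one direction the return takes about $w^{-1}$ steps, and a single route fills it.

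\begin{prop}\label{prop:lower}
Let $\eps:=c^\gamma$ and $\ell:=\lceil4\log_2(1/\eps)\rceil$. For every $\theta\in(0,1/2)$ we have $V^\ell_0-V^\ell_c\geq\eps^{1+2\theta}$ when $c$ is sufficiently small.
\end{prop}
\noindent\emph{Proof.} {\bf Step 1} We show that for small $c$, on every path,
\begin{equation}\label{ekv:few}
cN\leq\eps\quad\text{and}\quad|\mcB|\leq\eps^{\nu+\theta}\qquad\text{imply}\qquad|p|_2\geq\frac{w^2\eps}{32\sqrt\ell}.
\end{equation}
Let $k_0:=\lceil\eps^{-\nu(r-1)}\rceil$, so that $N\leq\eps/c\leq\eps^{-2}k_0$. We can split $[0,2w]$ into at most $\ell(N+1)+1\leq3\ell\eps^{-2}k_0$ intervals on which $x(\cdot)$ is constant. Call a string \emph{light} if it occupies at most $k_0$ of these intervals and their total length is at most $w/8$. Call it \emph{heavy} otherwise. There are at most $3\ell\eps^{-2}+16\leq4\ell\eps^{-2}$ heavy strings.

By Lemma~\ref{lem:dense}, used with a sufficiently small exponent in place of $\theta$, there are $u_1,\ldots,u_{4k_0}\in[0,w]$ and $n^1,\ldots,n^{4k_0}\in\Z^{r-1}$ with
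\begin{equation*}
\Big|u_i-\frac{(i-1/2)w}{4k_0}\Big|\leq\frac w{16k_0},\qquad u_i\equiv n^i\cdot\alpha,\qquad|n^i|_1\leq\eps^{-\nu-\theta/2}.
\end{equation*}
The $u_i$ are at least $w/(8k_0)$ apart. For any $s\in[0,w]$, a given light string therefore occurs at no more than $k_0+k_0$ of the $4k_0$ points $s+u_i$. So if $x(s)$ is light, then $x(s+u_i)\neq x(s)$ for at least half of the indices $i$. Averaging Lemma~\ref{lem:sound}(ii) over $i$ gives
\begin{equation*}
|\{s\in[0,w]:x(s)\text{ is light}\}|\leq4\ell^{10}\eps^{\theta/2}\leq w/4.
\end{equation*}
The heavy strings thus occupy a length of at least $w/4$ in $[w/4,3w/4]$, where $\lambda\geq w/4$. Their total weight is at least $w^2/16$, and the Cauchy--Schwarz inequality gives \eqref{ekv:few}.

\medskip
\noindent{\bf Step 2} By Lemma~\ref{lem:rand}, the event $\Omega_\ell\cap[|\Delta(p,y(0))|\geq|p|_2/2]$ has probability at least $1/12$ for small $c$. On this event the two conditions in \eqref{ekv:few} and Lemma~\ref{lem:sound}(i) give
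\begin{equation*}
|O|\geq\frac{w^2\eps}{64\sqrt\ell}-\ell^2\eps^{1+\theta}\geq\eps^{1+\theta}.
\end{equation*}
Hence, for every control, one of the three events
\begin{equation*}
[cN>\eps],\qquad[|O|\geq\eps^{1+\theta}],\qquad[|\mcB|>\eps^{\nu+\theta}]
\end{equation*}
has probability at least $1/36$. Put $\beta:=\ell^{-3}\eps^{1+\theta}$. All terms in \eqref{ekv:Jl} are nonpositive, so in the first two cases the reward is at most $-\beta/36$. On the third event we have $\int_0^TP_t^\nu dt\geq\beta^\nu$, which gives the same bound when $\nu=1$.

When $\nu=2$, let $Y:=\int_0^\cdot P\,dW^2$ and $\tau:=\inf\{t:|Y_t|\geq\beta\}\wedge T$. By Doob's inequality,
\begin{equation*}
\Prob[\langle Y\rangle_T\geq\beta^2]\leq\Prob[Y^*\geq\beta]+\beta^{-2}\E Y_\tau^2\leq2\beta^{-1}\E|Y_T|.
\end{equation*}
In all cases, then, $V^\ell_c\leq-\beta/72$. Lemma~\ref{lem:free} gives $V^\ell_0\geq-2\eps^2$, and the assertion follows.\qed

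\medskip
Proposition~\ref{prop:lower} and Lemma~\ref{lem:glue} prove Theorem~\ref{thm:main}(ii) in classes (D) and (V) for $r\geq3$. This completes the proof of the theorem.

The exponent for a controlled state and delays of rank two remains open. The construction above is unavailable there, and we have no reason to believe that $1/5$ is optimal. It also remains to extend Theorem~\ref{thm:comp} to the jumps and resets of \cite{Per}. Resets seem to need a different idea, since they do not commute with a rearrangement of the noise.

\end{document}
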